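\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{\bf On the best stopping rule in the central limit theorem
for martingale difference sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textsc{Abstract:} Ibragimov and Ouchti stop a martingale when its
accumulated conditional variance reaches $n$. We allow any stopping time between
the levels $n-w$ and $n+w$, possibly randomized and dependent on the law of the
martingale. For $w\le n/\log n$ we find the exact worst-case order of the best
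attainable Kolmogorov distance to the normal law, under Ouchti's third moment
condition with an envelope bounded in $L^p$, $1\le p\le\infty$. For $p=\infty$ the
rate $n^{-1/2}$ is attainable exactly when $w$ is at least of order $\sqrt n$, and
one bounded martingale gives the lower bound for every $n$ and every stopping time.
For $p<\infty$ no window $w=o(n)$ is enough.

\begin{center}\bf Sur la meilleure r\`egle d'arr\^et dans le th\'eor\`eme limite
central pour les diff\'erences de martingale\end{center}

\noindent\textsc{R\'esum\'e:} Sous la condition d'Ouchti avec une enveloppe born\'ee
dans $L^p$, nous d\'eterminons la meilleure vitesse que l'on puisse garantir en
choisissant, selon la loi de la martingale, un temps d'arr\^et randomis\'e entre les
niveaux de variance $n-w$ et $n+w$, pour $w\le n/\log n$.

\section{Introduction}

Let $(X_k)_{k\ge1}$ be square integrable martingale differences for a filtration
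$(\F_k)_{k\ge0}$. Write $\Phi$ and $\varphi$ for the standard normal distribution
function and density, and put
\[
S_k=\sum_{i=1}^kX_i,\quad \sigma_k^2=\E(X_{k+1}^2|\F_k),\quad
V_k=\sum_{i=0}^{k-1}\sigma_i^2,\quad \nu(t)=\min\{k\ge0:V_{k+1}\ge t\}.
\]
We always assume that $V_k\to\infty$ a.s. For a finite random index $\tau$, let
\[
\Delta_n(\tau)=\sup_{x\in\mathbb R}\bigl|\PP(S_\tau\le x\sqrt n)-\Phi(x)\bigr|.
\]
An \emph{envelope} is an adapted nondecreasing sequence $Y_k\ge1$ such that
\begin{equation}\label{H}
\E(|X_{k+1}|^3|\F_k)\le Y_k\,\sigma_k^2\quad\text{a.s. for all }k\ge0 .
\end{equation}
By Jensen's inequality, (\ref{H}) implies $\sigma_k\le Y_k$.

For bounded differences, Ibragimov (\cite{Ibr}, 1963) proved that
$\Delta_n(\nu(n))=O(n^{-1/4})$. Ouchti (\cite{Ou}, 2005) introduced (\ref{H}) and
obtained the bound $C\|Y_{\nu(n)}\|_4\,n^{-1/4}$. (He takes $k\ge1$ in the
definition of $\nu(n)$, which matters only when $\sigma_0^2\ge n$.)

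More is known when the total conditional variance is constant. Bolthausen
(\cite{Bol}, 1982) showed that $|X_k|\le M$ and $\sigma_k^2=1$ for all $k$ imply
\begin{equation}\label{bolt}
\Delta_n(n)\le C_M\,n^{-1/2}\log n\qquad(n\ge2),
\end{equation}
and that the logarithm cannot be removed. El Machkouri and Ouchti (\cite{EO}, 2007)
and Fan (\cite{Fan}, 2019) extended (\ref{bolt}) to nonrandom envelopes. The rate
$n^{-1/2}$ is known under further assumptions, such as vanishing conditional third
moments together with a higher moment bound (Renz (\cite{Renz}, 1996), Wu, Ma, Sang
and Fan (\cite{Wu}, 2020)). Other sharp examples are due to Mourrat (\cite{Mou},
2013) and to Dedecker, Merlev\`ede and Rio (\cite{DMR}, 2022).

These lower bounds concern a prescribed terminal time. The idea of \cite{Ibr} and
\cite{Ou}, however, is that a good choice of stopping time improves the normal
approximation, and $\nu(n)$ is only one choice. In this paper we determine how much
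can be gained by choosing the best stopping time near $\nu(n)$. We construct
examples which resist all such stopping times, and we prove upper bounds of the same
order. The problem is an approximate form of Skorokhod's embedding problem (see
\cite{Ob}), for a general discrete martingale and with a constraint on the time.

\section{Main results}

Stopping times may be randomized: they refer to the filtration
$\F_k\vee\mathcal G$, where $\mathcal G$ is independent of $\F_\infty$. For
$0\le w\le n/2$, let $\cT(n,w)$ be the set of stopping times $\tau$ with
\[
\nu(n-w)\le\tau\le\nu(n+w).
\]
The rates which occur are
\[
\Gamma_\infty(n,w)=\frac1{\sqrt n}\log\Bigl(2+\frac{\sqrt n}{1+w}\Bigr),\qquad
\Gamma_p(n,w)=\frac1{\sqrt n}
\Bigl(\frac{n}{\max(w,\,n^{1/(p+1)})}\Bigr)^{\frac1{2p}}\quad(1\le p<\infty).
\]

\begin{theorem}\label{T1}
There are a constant $c>0$ and a martingale difference sequence with $|X_k|\le2$ and
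$\sigma_k^2=1$ such that, for every integer $n\ge1$ and every integrable stopping
time $\tau$,
\[
\Delta_n(\tau)\ge\frac c{\sqrt n}\,\log\Bigl(2+\frac{\sqrt n}{1+\E|\tau-n|}\Bigr).
\]
\end{theorem}

In particular, this one sequence attains the order (\ref{bolt}) at every $n$, and
not only along a subsequence.

\begin{theorem}\label{T2}
There is an absolute constant $c>0$ with the following property. For
$1\le p<\infty$, an integer $n\ge8$ and $0\le w\le n/2$, there is a martingale
difference sequence with $\sigma_k^2=1$ and with an envelope satisfying
$\|\sup_kY_k\|_p\le2$, such that
\[
\Delta_n(\tau)\ge c\,\Gamma_p(n,w)
\]
for every random index $\tau$ with $|\tau-n|\le w+1$, stopping time or not.
\end{theorem}

The next theorem shows that both examples are extremal.

\begin{theorem}\label{T3}
Let $1\le p\le\infty$, $n\ge8$ and $0\le w\le n/\log n$. If $(\ref{H})$ holds with
$\|Y_{\nu(n+w)}\|_p\le M$, then there exists $\tau\in\cT(n,w)$ such that
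\[
\Delta_n(\tau)\le C_{p,M}\,\Gamma_p(n,w),
\]
where $C_{p,M}$ depends only on $p$ and $M$.
\end{theorem}

This stopping time is randomized and depends on the law of the martingale. It is
obtained by a separation argument.

Fix $M\ge2$ and put
\[
R_p(n,w)=\sup\ \inf_{\tau\in\cT(n,w)}\Delta_n(\tau),
\]
where the supremum is over all sequences having an envelope with
$\|\sup_kY_k\|_p\le M$. When $\sigma_k^2=1$ we have $\nu(t)=\lceil t\rceil-1$, so
that $|\tau-n|\le w+1$ on $\cT(n,w)$. The three theorems therefore give the
following corollaries, in which $\asymp$ means equality up to factors depending on
$p$ and $M$.

\begin{cor}\label{C1}
For $1\le p\le\infty$, $n\ge8$ and $0\le w\le n/\log n$, we have
$R_p(n,w)\asymp\Gamma_p(n,w)$.
\end{cor}

\begin{cor}
Let $0\le w_n\le n/2$. Then $R_\infty(n,w_n)=O(n^{-1/2})$ if and only if
$\liminf w_n/\sqrt n>0$. If $p<\infty$ and $w_n=o(n)$, then
$\sqrt n\,R_p(n,w_n)\to\infty$.
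\end{cor}

Since $R_p$ is nonincreasing in $w$, Corollary \ref{C1} extends to all $w\le n/2$
when $p=\infty$. When $p<\infty$ and $n/\log n<w\le n/2$, our two bounds differ by a
factor of order at most $(\log n)^{1/(2p)}$, and we do not determine the exact order.

\medskip
\noindent\textbf{Example.} The moment used in \cite{Ou} is $p=4$. For $w=n^a$ with
$a$ fixed and $n$ large,
\[
R_4(n,n^a)\asymp n^{-2/5}\quad(0\le a\le\tfrac15),\qquad
R_4(n,n^a)\asymp n^{-(3+a)/8}\quad(\tfrac15\le a<1).
\]
Thus no rule within a window $n^{1/5}$ has a better worst-case order than $\nu(n)$,
while every larger power of $n$ gives a polynomial gain.

\medskip
The device of skewing the increments near the point where the distribution function
is tested comes from \cite{Bol}; see also \cite{DMR,Mou}. Lemma \ref{L1} below is a
version of Bolthausen's self-bounding form of Lindeberg's method, with the time
change of Grama and Haeusler \cite{GH}. The main new steps are the arrangement of the
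skewed regions in Section 3, and the stopping rule of Section 5, whose gain absorbs
the errors of the Gaussian comparison.

\section{Proof of Theorem \ref{T1}}

The examples of this section and the next are integer valued. Since $S_\tau$ then
gives no mass to $(0,1)$, every finite random index satisfies
\begin{equation}\label{lattice}
\Delta_n(\tau)\ge\tfrac12\varphi(1)\,n^{-1/2}.
\end{equation}

\subsection{Construction of the sequence}

Let $A\ge4$ be an integer, to be chosen later. In this section, constants without
the subscript $A$ do not depend on $A$. For integers $j,k\ge0$ put $r_j=(9A^2)^j$
and $q_j(k)=\lfloor k/r_j^2\rfloor$. Let $d(q)\in\{0,\dots,A-1\}$ be the remainder
of $q$ modulo $A$ if $q\ge A^5$, and let $d(q)=0$ otherwise. Define
\[
z_j(k)=A\sum_{i\ge j}d(q_i(k))\,r_i,\qquad
I_j(k)=z_j(k+2r_j^2)+\Bigl[\frac{r_j}4,\frac{r_j}2\Bigr]\quad\text{if }r_j^2\le k,
\]
and $I_j(k)=\emptyset$ if $r_j^2>k$. The number $z_j(k)$ depends on $k$ only through
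$q_j(k)$, and $z_j(k)/(Ar_j)$ is an integer congruent to $d(q_j(k))$ modulo $A$.
Since $A^2\sum_{i<j}r_i\le r_j/8$,
\begin{equation}\label{geom}
0\le z_0(k)-z_j(k)\le r_j/8,\qquad
I_i(k)\subset Ar_j\mathbb Z+[0,r_j/8]\quad(i<j).
\end{equation}
In particular, for each $k$ the intervals $I_j(k)$, $j\ge0$, are disjoint.

Given the past, let $X_{k+1}$ be a symmetric sign if $S_k\notin\bigcup_jI_j(k)$.
Otherwise let it take the values $-2,0,1$ with probabilities
$\frac16,\frac12,\frac13$. Both laws have mean $0$ and variance $1$. Their third
moments are $0$ and $-1$.

\subsection{Proof of the lower bound}

Put $v=1+\E|\tau-n|$. By (\ref{lattice}) we may suppose that $n$ is large and
$v\le\sqrt n$. Set
\[
x_n=z_0(n),\qquad b^2=v\sqrt n,\qquad b_k^2=b^2+n-k,\qquad
u_k(x)=\Phi\bigl((x-x_n)/b_k\bigr).
\]
Then $n^{1/4}\le b\le\sqrt n$. Only indices with $r_i\le A^{-5/2}\sqrt n$ contribute
to $x_n$, so $0\le x_n\le\sqrt n$.

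The function $u_n$ has total variation $1$, and its mean under $N(0,n)$ is $u_0(0)$.
Hence $\Delta_n(\tau)\ge\E u_n(S_\tau)-u_0(0)$. The process $k\mapsto u_n(S_k)$ is
bounded, and its conditional drift at each step is at most
$\frac12\|u_n''\|_\infty\le b^{-2}$ in absolute value. Optional stopping gives
$|\E u_n(S_\tau)-\E u_n(S_n)|\le vb^{-2}$, and so
\begin{equation}\label{low1}
\Delta_n(\tau)\ge\E u_n(S_n)-u_0(0)-n^{-1/2}.
\end{equation}

Let $g_k=-u_k'''$, so that $|g_k(x)|\le C(b_k+|x-x_n|)^{-3}$. By Taylor's formula and
the heat equation,
\[
\E u_{k+1}(S_{k+1})-\E u_k(S_k)
=\frac16\sum_j\E\{g_k(S_k)\one_{I_j(k)}(S_k)\}+O(b_k^{-4}).
\]
The remainders and the terms with $k<n/2$ add up to $O(n^{-1/2})$. Thus
\begin{equation}\label{low2}
\E u_n(S_n)-u_0(0)=\frac16\sum_{j:\,r_j^2\le n}\Sigma_j+O(n^{-1/2}),\qquad
\Sigma_j=\sum_{n/2\le k<n}\E\{g_k(S_k)\one_{I_j(k)}(S_k)\}.
\end{equation}
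For these $k$, (\ref{bolt}) gives $\PP(S_k\in I_j(k))\le C(r_j+\log n)/\sqrt n$. By
(\ref{geom}), the distance from $x_n$ to $I_j(k)$ is at least $r_j/8$. Also
\begin{equation}\label{sumk}
\sum_{k<n}(b_k+a)^{-3}\le C/\max(a,b)\qquad(a\ge0).
\end{equation}
Therefore $|\Sigma_j|\le Cn^{-1/2}(r_j+\log n)/\max(r_j,b)$. It follows that the
indices with $r_j<b$ or $r_j^2>n/(2A^5)$ contribute at most $C_An^{-1/2}$ in absolute
value to (\ref{low2}).

Now let $b^2\le r_j^2\le n/(2A^5)$. Then $q_j(k)\ge A^5$ for $k\ge n/2$. We sort the
terms of $\Sigma_j$ according to $l=q_j(n)-q_j(k)\ge0$.

There are $r_j^2$ terms with $l=2$. For them $r_j\le b_k\le2r_j$ and
$z_j(k+2r_j^2)=z_j(n)$, so that $I_j(k)\subset x_n+[0,r_j/2]\subset[0,2\sqrt n]$.
Since $-\varphi''(y)=(1-y^2)\varphi(y)$, we have $g_k\ge cr_j^{-3}$ on $I_j(k)$. As
$r_j\ge n^{1/4}$, (\ref{bolt}) gives $\PP(S_k\in I_j(k))\ge cr_j/\sqrt n$. These terms
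contribute at least $c'/\sqrt n$, with $c'>0$.

If $l\not\equiv2$ modulo $A$, then $z_j(k+2r_j^2)$ and $z_j(n)$ are different
multiples of $Ar_j$, so $|x-x_n|\ge\sqrt A\,r_j$ on $I_j(k)$. If $l\equiv2$ and
$l\ne2$, then $l\ge A+2$, so $b_k\ge\sqrt A\,r_j$. In both cases
$|g_k|\le C(b_k+\sqrt A\,r_j)^{-3}$ on $I_j(k)$. By (\ref{sumk}), the terms with
$l\ne2$ contribute at most $C/\sqrt{An}$ in absolute value.

Fix $A$ so large that $\Sigma_j\ge c'/(2\sqrt n)$ for all these $j$. Their number is
at least $c_A\log(\sqrt n/v)-C_A$. From (\ref{low1}) and (\ref{low2}) we obtain, with
new constants,
\[
\sqrt n\,\Delta_n(\tau)\ge c_A\log(\sqrt n/v)-C_A .
\]
A suitable convex combination of this inequality and (\ref{lattice}) proves the
theorem. \hfill$\square$

\section{Proof of Theorem \ref{T2}}

Put $W=\max(w,n^{1/(p+1)})\le n/2$ and $r=\lfloor a(n/W)^{1/(2p)}\rfloor$, where
$a\in(0,\frac12)$ is a small absolute constant. If $r=0$, the simple random walk has
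the required property by (\ref{lattice}). Suppose that $r\ge1$. Since
$W^{p+1}\ge n$, we have $r^2\le a^2W$; in particular $W\ge a^{-2}$ is large. Let
\[
m=\lfloor n-\tfrac32W\rfloor\ge n/5,\qquad m'=\lceil n+W\rceil+1 .
\]
Given the past, let $X_{k+1}$ be a symmetric sign, unless $m\le k<m'$ and $|S_k|=r$.
In that case let $X_{k+1}\operatorname{sgn}S_k$ take the values
\[
-2r,\quad 1,\quad 0\qquad\text{with probabilities}\qquad
\frac1{2r(2r+1)},\quad\frac1{2r+1},\quad1-\frac1{2r}.
\]
This law has mean $0$ and variance $1$. Between times $m$ and $m'$ the martingale can
jump over the interval $(-r,r)$, but cannot enter it.

Let $Y_k=2r$ from the first time in $[m,m')$ at which $|S_k|=r$, and $Y_k=1$ before.
Then $|X_{k+1}|\le Y_k$, so (\ref{H}) holds. Up to that time $S$ is a simple random
walk. The atoms of $S_m$ have mass at most $C/\sqrt n$, and the maximal displacement
of an independent simple random walk in $m'-m$ steps has mean at most $C\sqrt W$.
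Hence
\[
\PP(\sup_kY_k>1)\le C(r+\sqrt W)/\sqrt n\le C\sqrt{W/n},
\]
and $\E\sup_kY_k^p\le1+C(2a)^p\le2$ if $a$ is small.

Let $|\tau-n|\le w+1$, so that $m+W/4\le\tau\le m'$. The event $|S_\tau|<r$ requires
that $|S_m|<r$ and that the walk then stay in $(-r,r)$ for at least $W/4$ steps. Its
mean exit time is at most $r^2\le a^2W$. By Markov's inequality,
\[
\PP(|S_\tau|<r)\le Ca^2r/\sqrt n .
\]
The law $N(0,n)$ gives mass at least $2\varphi(1)r/\sqrt n$ to $(-r,r)$. For small $a$
we conclude that $\Delta_n(\tau)\ge\frac12\varphi(1)r/\sqrt n\ge c\,\Gamma_p(n,w)$.
\hfill$\square$

\section{Proof of Theorem \ref{T3}}

We may suppose that $n$ is large. Divide $X_k$ and $Y_k$ by $\sqrt n$, keeping the
same notation, and put $\eps=M/\sqrt n\le e^{-1}$ and $\delta=w/n$. The window is now
$[\nu(1-\delta),\nu(1+\delta)]$. Write $\Delta(\tau)$ for the Kolmogorov distance
between $S_\tau$ and $N(0,1)$. We use a scale $\rho>0$ such that
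\begin{equation}\label{rho}
\beta:=\eps\rho^{-1/p}\le c_0\rho,\qquad \rho^2\log(1/\eps)\le c_0 .
\end{equation}
Here $c_0>0$ is small and depends only on $p$. In the inequalities
(\ref{IA})--(\ref{ID}) below and in their proofs, the constants depend only on $p$,
and not on $c_0$ once it is small enough. Note that $\eps\le\beta\le\rho\le\sqrt{c_0}$.

At the cost of an error $\beta$, we may assume that
\begin{equation}\label{trunc}
Y:=\sup_kY_k\le\rho,\qquad\|Y\|_p\le\eps .
\end{equation}
Indeed, let $\zeta=\min\{k:Y_k>\rho\text{ or }k>\nu(1+\delta)\}$, and replace
$X_{k+1}$, $k\ge\zeta$, by independent symmetric variables $\pm n^{-1/2}$. The new
sequence has the envelope $\min(Y_{k\wedge\nu(1+\delta)},\rho)$, which satisfies
(\ref{trunc}). Given a stopping time $\tilde\tau$ in the window of the new sequence,
put $\tau=\tilde\tau$ if $\tilde\tau<\zeta$, and $\tau=\nu(1+\delta)$ otherwise. On
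$\{\tilde\tau\ge\zeta\}$ we have $V_\zeta<1+\delta$, hence $\zeta\le\nu(1+\delta)$ and
$Y_{\nu(1+\delta)}>\rho$. So $\tau$ is a randomized stopping time in the original
window. The two stopped sums differ with probability at most
$(\eps/\rho)^p=\rho(\beta/\rho)^p\le\beta$, and with probability $0$ if $p=\infty$.

Let $Z_t=S_{\nu(t)}$, so that $Z_t=S_k$ for $V_k<t\le V_{k+1}$. Let $\varphi_t$ be the
density of $N(0,t)$, and put
\[
P_tg=\varphi_t*g,\qquad \cE_t(g)=\E g(Z_t)-P_tg(0),\qquad
\Phi_{b,z}(x)=\Phi\Bigl(\frac{x-z}b\Bigr),\qquad\omega(x)=\frac1{(1+|x|)^{2}}.
\]
Set $\ell(b)=1$ if $p<\infty$, and $\ell(b)=\log(2+1/b)$ if $p=\infty$.

Fix a variable $U_0$ with mean $3/2$ and a $C^\infty$ density supported in $[1,2]$.
Let $U,U'$ be independent copies of $\rho^2U_0$, independent of $\F_\infty$, and put
$Kg=\E P_Ug$. For a test function
\begin{equation}\label{test}
f=\sum_{i=1}^ma_i\one_{(z_i,\infty)},\qquad\sum_{i=1}^m|a_i|=1,
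\end{equation}
define
\[
h=f-Kf,\qquad\eta=\int|h|\varphi,\qquad G=\tfrac12(Kf+K^2f),\qquad
t_0=1-\tfrac94\rho^2,
\]
\[
\tau_f=\begin{cases}\nu(t_0+U)&\text{if }h(Z_{t_0+U})\le0,\\
\nu(t_0+U+U')&\text{otherwise.}\end{cases}
\]
This stopping time lies between $\nu(1-2\rho^2)$ and $\nu(1+2\rho^2)$. It continues
exactly when a Brownian motion would lower the mean of $f$ by continuing.

In the four subsections below we prove that, for some $c_1>0$,
\begin{align}
\Delta(\nu(1))&\le C\rho+C\beta\,\ell(\rho),\label{IA}\\
\E f(S_{\tau_f})&\le\E G(Z_{t_0})-2c_1\eta+C\beta,\label{IB}\\
|\E G(Z_{t_0})-P_{t_0}G(0)|&\le c_1\eta+C\beta\,\ell(\rho^2/\eps),\label{IC}\\
\Bigl|P_{t_0}G(0)-\int f\varphi\Bigr|&\le c_1\eta+C\beta.\label{ID}
\end{align}

Let us first deduce the theorem. The terms in $\eta$ cancel when we add
(\ref{IB})--(\ref{ID}), so
\begin{equation}\label{dual}
\E f(S_{\tau_f})-\int f\varphi\le B:=C\beta\,\ell(\rho^2/\eps)
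\end{equation}
for every $f$ of the form (\ref{test}). Take $m\ge1/\eps$ and $\Phi(z_i)=i/(m+1)$. As
$\tau$ ranges over the randomized stopping times between $\nu(1-2\rho^2)$ and
$\nu(1+2\rho^2)$, the vectors $(\PP(S_\tau>z_i)-1+\Phi(z_i))_{i\le m}$ form a convex
set. If this set missed the cube $[-2B,2B]^m$, a separating hyperplane would give an
$f$ of the form (\ref{test}) with $\E f(S_\tau)-\int f\varphi\ge2B$ for all these
$\tau$, contrary to (\ref{dual}). By monotonicity of distribution functions, one of
these stopping times therefore satisfies
\begin{equation}\label{primal}
\Delta(\tau)\le2B+\eps .
\end{equation}

Put $\rho_0=(\eps/c_0)^{p/(p+1)}$, with exponent $1$ if $p=\infty$, and
$\rho_1=(c_0\delta/2)^{1/2}$. Since $\delta\le1/\log n$, the number
$\rho=\max(\rho_0,\rho_1)$ satisfies (\ref{rho}) for large $n$. If
$\rho_1\ge\rho_0$, then $2\rho^2\le\delta$ and $w\ge n^{1/(p+1)}$, and (\ref{primal})
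gives the theorem. If $\rho_1<\rho_0$, then $w\le C_{p,M}\,n^{1/(p+1)}$, and
(\ref{IA}) gives the theorem with $\tau=\nu(1)$.

\subsection{Proof of the inequality (\ref{IA})}

For a smooth function $u(s,x)$ with bounded derivatives, let
\[
\mathcal Ru(s,x,v)=u(s,x+v)-u(s,x)-vu_x(s,x)-\tfrac12v^2u_{xx}(s,x).
\]
Since $V_{k+1}$ is $\F_k$-measurable,
\begin{equation}\label{dynkin}
\E\{u(V_{k+1},S_{k+1})|\F_k\}-u(V_k,S_k)
=\int_{V_k}^{V_{k+1}}(u_s+\tfrac12u_{xx})(s,S_k)\,ds+e_k,
\end{equation}
where
\[
e_k=\E\{\mathcal Ru(V_{k+1},S_k,X_{k+1})|\F_k\}
+\frac12\int_{V_k}^{V_{k+1}}\bigl(u_{xx}(V_{k+1},S_k)-u_{xx}(s,S_k)\bigr)ds .
\]
In each use below $u$ is bounded, $|e_k|$ is at most a nonrandom multiple of
$\sigma_k^2$, and the accumulated variance is bounded. So (\ref{dynkin}) may be summed
between the stopping times that occur.

\begin{lemma}\label{L1}
For $1/2\le t\le1$, $b\ge\rho/2$ and $z\in\mathbb R$,
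\[
\text{\rm(a)}\ \ \E\,\omega\Bigl(\frac{Z_t-z}b\Bigr)\le Cb,\qquad
\text{\rm(b)}\ \ |\cE_t(\Phi'_{b,z})|\le\frac{C\beta}b,\qquad
\text{\rm(c)}\ \ |\cE_t(\Phi_{b,z})|\le C\beta\,\ell(b).
\]
If $p=\infty$ and $\rho/2\le b\le1$, then moreover
\[
\text{\rm(d)}\ \ |\cE_{t_0}(\Phi'_{b,z})|\le
\frac{C\eps}b\Bigl(\varphi(z)+\sqrt b+\frac\eps b\Bigr).
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{L1}.} Let $0<t\le1$, $j\in\{0,1\}$,
$b_s^2=b^2+t-s$ and $u(s,x)=\Phi^{(j)}_{b_s,z}(x)$ for $s\le t$. Then
$u_s+\frac12u_{xx}=0$. Writing $\omega$ for $\omega((x-z)/b_s)$, we have
\begin{equation}\label{smooth}
|u_s|\le Cb_s^{-2-j}\omega,\qquad|u_{xxs}|\le Cb_s^{-4-j}\omega,\qquad
|\mathcal Ru(s,x,v)|\le C|v|^3b_s^{-3-j}\omega .
\end{equation}
For the last bound use Taylor's formula if $2|v|\le b_s+|x-z|$, and bound the four
terms separately otherwise.

Sum (\ref{dynkin}) over $k<\nu(t)$ and add $u(t,Z_t)-u(V_{\nu(t)},Z_t)$. We have
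$\sigma_k^2\le Y\rho\le2Yb$, and $b_s^2$ changes by a factor at most $5$ during one
step. With $\mu(s,a)=\E\{Y\omega((Z_s-z)/a)\}$, we obtain
\begin{equation}\label{basic}
|\cE_t(\Phi^{(j)}_{b,z})|\le Cb^{-1-j}\mu(t,b)+C\int_0^tb_s^{-3-j}\mu(s,b_s)\,ds .
\end{equation}

Let $Q<\infty$ be the supremum of $\sqrt s\,a^{-1}\E\,\omega((Z_s-z)/a)$ over
$0<s\le1$, $a\ge\rho/2$ and $z\in\mathbb R$. Put $\alpha=1-1/p$. H\"older's inequality
gives $\mu(s,a)\le\eps(Qa/\sqrt s)^\alpha$. Splitting the integral in (\ref{basic}) at
$t/2$, we get
\begin{equation}\label{boot}
|\cE_t(\Phi'_{b,z})|\le C\eps Q^\alpha b^{\alpha-2}t^{-\alpha/2}.
\end{equation}
By (\ref{rho}), it follows that $\sqrt t\,\E\Phi'_{b,z}(Z_t)\le1+Cc_0Q^\alpha$. On the
other hand,
\begin{equation}\label{mix}
a^{-1}\omega\bigl((x-z)/a\bigr)\le C\int\omega(y)\,\Phi'_{a,z+ay}(x)\,dy .
\end{equation}
Hence $Q\le C+Cc_0(1+Q)$, and $Q\le C$ if $c_0$ is small. This proves (a), and (b)
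follows from (\ref{boot}). For $j=0$ and $t\ge1/2$, the right side of (\ref{basic}) is
at most
\[
C\eps\Bigl(b^{-1/p}+\int_0^1(b^2+s)^{-1-\frac1{2p}}ds\Bigr)\le C\beta\,\ell(b),
\]
which is (c).

For (d), take $t=t_0$, $1/2\le s\le t_0$ and $a=b_s$. Then $1-s\le9a^2$, so
\[
\varphi_{s+a^2}(z+ay)\le\varphi(z)+C\min(1,a|y|+a^2)
\le\varphi(z)+C\sqrt{a(1+|y|)} .
\]
By (\ref{mix}) and (b), $\mu(s,a)\le C\eps a(\varphi(z)+\sqrt a+\eps/a)$. Insert this
in (\ref{basic}) with $j=1$. The range $s\le1/2$ contributes at most $C\eps$, and (d)
follows. \hfill$\square$

\medskip
Since $|\one_{(z,\infty)}(x)-\Phi_{\rho,z}(x)|\le C\omega((x-z)/\rho)$, parts (a) and
(c) with $t=1$ and $b=\rho$ give (\ref{IA}).

\subsection{Proof of the inequality (\ref{IB})}

For $t_0\le t\le1$ and bounded measurable $g$, consider the seminorm
\[
D_t(g)=\E\bigl|\E\{g(Z_{t+U})|\F_{\nu(t)}\}-Kg(Z_t)\bigr| .
\]
The next lemma is where the monotonicity of the envelope is essential. Its bound does
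not deteriorate as $r\to0$.

\begin{lemma}\label{L2}
We have $D_t(g)\le C\beta$ in each of the following cases:
\begin{itemize}
\item[\rm(i)] $g=\Phi_{b,z}$ with $\rho\le b\le2\rho$;
\item[\rm(ii)] $g$ is smooth, supported in $[z-r,z+r]$ with $0<r\le\rho$, and
$|g'|\le1/r$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{L2}.} Let $N=\nu(t+2\rho^2)$ and
$\omega^*=\max_{\nu(t)\le k\le N}\omega((S_k-z)/\rho)$. Note that
$V_{N+1}-V_{\nu(t)}\le4\rho^2$. The inequality $\omega(x+y)\le\omega(x)(1+|y|)^2$,
Doob's inequality conditionally on $\F_{\nu(t)}$, and Lemma \ref{L1}(a) give
$\E\omega^*\le C\rho$. By H\"older's inequality, it is enough to prove that
\begin{equation}\label{key}
D_t(g)\le C\rho^{-1}\E(Y\omega^*).
\end{equation}
This estimate is invariant under translation and Brownian scaling, so we prove it with
$z=0$ and $\rho=1$.

Let $\chi$ be the density of $U$, and for $s\ge t-1$ put
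\[
u(s,x)=\int_0^\infty\chi(s-t+v)\,P_vg(x)\,dv .
\]
Only $v\le3$ contributes. We have $u(t,\cdot)=Kg$ and $u(s,\cdot)=0$ for $s\ge t+2$.
Integration by parts gives
\begin{equation}\label{pde}
u_s+\tfrac12u_{xx}=-\chi(s-t)g(x).
\end{equation}
Summing (\ref{dynkin}) over $\nu(t)\le k\le N$, we find that
\begin{equation}\label{Dsum}
D_t(g)\le\E|u(V_{\nu(t)},Z_t)-u(t,Z_t)|+\E\sum_{k=\nu(t)}^N|e_k| .
\end{equation}

In case (i), $u(s,\cdot)$ and $u_s(s,\cdot)$ are integrals of the functions
$\Phi_{a,0}$, $1\le a\le3$, against measures of bounded total variation. As in
(\ref{smooth}), $|e_k|\le CY\sigma_k^2\omega(S_k)$, and
$|u_s|=\frac12|u_{xx}|\le C\omega(x)$ for $s\le t$. This gives (\ref{key}).

Consider case (ii). Since $\int_0^3(\varphi_v+|\varphi_v'|)(x)\,dv\le Ce^{-|x|}$,
\[
|u_x|+|u_s|+|u_{sx}|+|u_{ss}|\le Cre^{-|x|}.
\]
So the first term of (\ref{Dsum}) is at most $C\E(Y\omega^*)$. By (\ref{pde}),
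\[
|u_{xx}|+|u_{xxs}|\le C\bigl(\one_{|x|\le r}+re^{-|x|}\bigr),\qquad
|u_{xxx}|\le C\bigl(r^{-1}\one_{|x|\le r}+re^{-|x|}\bigr).
\]
Fix $y\in\{1,\frac12,\frac14,\dots\}$, and put $\lambda=\max(r,y)$ and
$\psi(x)=\lambda/(\lambda+|x|)^2$. We claim that
\begin{equation}\label{ek}
|e_k|\le Cy\,\sigma_k^2\,\psi(S_k)\qquad\text{on }\{Y_k\le y\}.
\end{equation}
The integral term of $e_k$ satisfies this bound, because $|u_{xxs}|\le C\psi$ and
$\sigma_k^2\le y$. If $|x|\le2\lambda$, we use $|\mathcal Ru|\le C\min(v^2,|v|^3/r)$.
The conditional mean of this bound at $v=X_{k+1}$ is at most
$C\sigma_k^2\min(1,y/r)=C\sigma_k^2y/\lambda$, and $\psi(x)\ge1/(9\lambda)$. If
$|x|>2\lambda$, then
\[
|\mathcal Ru|\le C|v|^3r/x^2\le C|v|^3\psi(x).
\]
For $|v|\le|x|/2$ this follows from the bound on $u_{xxx}$, and for $|v|>|x|/2$ from
$|\mathcal Ru|\le Cr|v|+Cre^{-|x|}v^2$. This proves (\ref{ek}).

We now bound the occupation of $\psi$ by a discrete form of Tanaka's argument. As
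$(Y_k)$ is adapted and nondecreasing, the indices $k\in[\nu(t),N]$ with
$y/2<Y_k\le y$ form an interval $[k_1,k_2)$ between two stopping times. Let
$H''=\psi$ and
\[
T(x,v)=H(x+v)-H(x)-vH'(x)\ge0 .
\]
For $|v|\le2\lambda$ we have $T(x,v)\ge v^2\psi(x)/18$. On $\{Y_k\le y\}$, condition
(\ref{H}) gives $\E(X_{k+1}^2\one_{|X_{k+1}|>2\lambda}|\F_k)\le\sigma_k^2/2$. Hence
$\sigma_k^2\psi(S_k)\le36\,\E\{T(S_k,X_{k+1})|\F_k\}$ there. Since $H'$ is bounded,
summation gives
\[
\E\sum_{k_1\le k<k_2}\sigma_k^2\psi(S_k)\le36\,\E\,T(S_{k_1},S_{k_2}-S_{k_1}).
\]
We always have $T(x,v)\le2|v|$, and $T(x,v)\le2v^2/x^2$ if $|v|\le|x|/2$. Thus
$T(x,v)\le C(1+|v|^3)\omega(x)$. Rosenthal's inequality for martingale differences
$d_i$ (\cite{HH}, Theorem 2.12) states that
\[
\E\Bigl|\sum d_i\Bigr|^3\le
C\,\E\Bigl(\sum\E(d_i^2|\F_{i-1})\Bigr)^{3/2}+C\sum\E|d_i|^3 .
\]
Applied conditionally, it gives $\E(|S_{k_2}-S_{k_1}|^3|\F_{k_1})\le C$. On the
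$\F_{k_1}$-measurable event $\{k_1<k_2\}$ we have $y<2Y$ and
$\omega(S_{k_1})\le\omega^*$. Consequently
\[
\E\sum_{k_1\le k<k_2}|e_k|\le C\,\E\{y\one_{y<2Y}\,\omega^*\}.
\]
Summing over the dyadic values of $y$ proves (\ref{key}). \hfill$\square$

\medskip
We shall also need to compare Gaussian weights. If $|s-1|\le3\rho^2$ and
$|x-y|\le2\rho$, then
\begin{equation}\label{weights}
C^{-1}(\varphi(x)+\eps)\le\varphi_s(y)+\eps\le C(\varphi(x)+\eps).
\end{equation}
Indeed, for $x^2\le9\log(1/\eps)$ the exponents of the two densities differ by $O(1)$
by (\ref{rho}), and otherwise both densities are at most $C\eps$. Now
$Kg=\int g(z)\,\E\Phi'_{\sqrt U,z}\,dz$. So Lemma \ref{L1}(b) and (\ref{weights})
give, for integrable $g\ge0$ and $t_0\le t\le1$,
\begin{equation}\label{W}
c\int g\varphi-\frac{C\beta}\rho\|g\|_1\le\E Kg(Z_t)\le
C\int g\varphi+\frac{C\beta}\rho\|g\|_1 .
\end{equation}

\begin{lemma}\label{L3}
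Let $h_+$ and $h_-$ be the positive and negative parts of $h$. For $0<\kappa\le1$ and
$t_0\le t\le1$, we have $D_t(h_\pm)\le C\kappa\eta+C\beta/\kappa$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{L3}.} Let $I$ be an interval with centre $z$ and
length $r\in(0,\rho]$. Choose smooth functions $0\le g_1\le\one_I\le g_2$, supported in
$[z-r,z+r]$, with $|g_i'|\le C/(\kappa r)$ and $\|g_2-g_1\|_1\le\kappa r$. By
Lemma \ref{L2}(ii), (\ref{W}) and (\ref{weights}),
\[
D_t(\one_I)\le D_t(g_1)+D_t(g_2)+\E K(g_2-g_1)(Z_t)
\le C\kappa\int_I\varphi+C\beta/\kappa .
\]
Cutting a longer interval into pieces, we get for every bounded interval of positive
length
\begin{equation}\label{interval}
D_t(\one_I)\le C\kappa\int_I\varphi+\frac{C\beta}\kappa\Bigl(1+\frac{|I|}\rho\Bigr).
\end{equation}
The function $h$ is left continuous, tends to $0$ at infinity, and is the difference
of a step function and an entire function. So for $s>0$ the set $\{h_\pm>s\}$ has a
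finite number $N_\pm(s)$ of components, all of positive length. The total variation of
$h$ is at most $2$, so $\int_0^\infty N_\pm(s)\,ds\le1$. Also
$\|h\|_1\le\E\sqrt U\le2\rho$. It remains to apply (\ref{interval}) to each component
in $h_\pm=\int_0^\infty\one_{\{h_\pm>s\}}\,ds$. \hfill$\square$

\medskip
We can now prove (\ref{IB}). Put
\[
F=\min(f,Kf)=Kf-h_-=\tfrac12(f+Kf)-\tfrac12|h| .
\]
Conditioning on $U$ and using the definition of $\tau_f$, we have
\[
\E f(S_{\tau_f})\le\E F(Z_{t_0+U})+\sup_{t_0\le t\le1}D_t(f)
\le\E KF(Z_{t_0})+D_{t_0}(F)+\sup_{t_0\le t\le1}D_t(f).
\]
Lemma \ref{L2}(i) gives $D_t(Kf)\le C\beta$. Since $f=Kf+h_+-h_-$, Lemma \ref{L3}
bounds the last two terms by $C\kappa\eta+C\beta/\kappa$. By (\ref{W}),
\[
\E KF(Z_{t_0})=\E G(Z_{t_0})-\tfrac12\E K|h|(Z_{t_0})
\le\E G(Z_{t_0})-\tfrac c2\eta+C\beta .
\]
A small fixed $\kappa$ gives (\ref{IB}) and determines $c_1$.

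\subsection{Proof of the inequality (\ref{IC})}

If $p<\infty$, (\ref{IC}) follows from Lemma \ref{L1}(c). Let $p=\infty$, so that
$\beta=\eps$. Put $b_*=\min(\frac12,\kappa\rho^2/\eps)$, where $\kappa>0$ is a new
small constant. It is enough to show that
\begin{equation}\label{IC2}
|\cE_{t_0}(G)|\le C\kappa\eta+C\eps\,\ell(b_*),
\end{equation}
with $C$ independent of $\kappa$. If $b_*<\rho$, this again follows from
Lemma \ref{L1}(c). Otherwise let $J=\lfloor b_*^2/\rho^2\rfloor\ge1$ and write
\[
G=\tfrac12Kh+\sum_{j=2}^JK^jh+K^{J+1}f .
\]
By Lemma \ref{L1}(c), $|\cE_{t_0}(K^{J+1}f)|\le C\eps\,\ell(b_*)$.

Fix $1\le j\le J$ and put $b=\rho\sqrt j\le\frac12$. The function $K^jh$ is an average
of the functions $P_{a^2}g_a$, where $g_a=P_{a^2}h$ and $b/\sqrt2\le a\le b$. Since
$\|\Phi_{a,z}-\Phi_{a',z}\|_1\le|a-a'|$,
\[
\|g_a\|_1\le\E\|P_{a^2}f-P_{a^2+U}f\|_1\le C\rho^2/b .
\]
For $|z|\le1/b$ we have $\varphi(z)\le\varphi(z+v)e^{v^2/2+|v|/b}$, and
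$\int e^{v^2/2+|v|/b}\varphi_{a^2}(v)\,dv\le C$. For $|z|>1/b$ we have
$\varphi(z)\le\sqrt b$. Hence $\int|g_a|\varphi\le C\eta+\sqrt b\,\|g_a\|_1$.
Integrating Lemma \ref{L1}(d) against $|g_a(z)|\,dz$, we obtain
\[
|\cE_{t_0}(K^jh)|\le\frac{C\eps}b\,\eta+C\eps\rho^2\bigl(b^{-3/2}+\eps b^{-3}\bigr).
\]
The sum of these bounds over $j\le J$ is at most
\[
C\frac{\eps b_*}{\rho^2}\,\eta+C\eps\Bigl(\sqrt{b_*}+\frac\eps\rho\Bigr)
\le C\kappa\eta+C\eps .
\]
This proves (\ref{IC2}).

\subsection{Proof of the inequality (\ref{ID})}

We have $P_{t_0}G(0)=\int fq$, where $q=\frac12(K+K^2)\varphi_{t_0}$. We shall write
$q-\varphi=\theta-K\theta$ with a small function $\theta$. The Fourier multiplier of
$K$ is $\Lambda(\rho\xi)$, where
\[
\Lambda(v)=\E e^{-U_0v^2/2}=1-\tfrac34v^2+O(v^4).
\]
Put
\[
\Theta(v)=\frac{\frac12e^{9v^2/8}\bigl(\Lambda(v)+\Lambda(v)^2\bigr)-1}{1-\Lambda(v)},
\qquad
\theta(x)=\frac1{2\pi}\int_{\mathbb R}e^{ix\xi-\xi^2/2}\,\Theta(\rho\xi)\,d\xi .
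\]
The numerator of $\Theta$ is $O(v^4)$. So $\Theta$ is holomorphic and $O(|v|^2)$ in
some disc $|v|\le2c_2$. If $|v|\ge2c_2$ and $|\operatorname{Im}v|\le c_2$, then
$\operatorname{Re}v^2\ge2c_2^2$ and $|\Lambda(v)|\le e^{-c_2^2}$. Thus $\Theta$ is
holomorphic in the strip $|\operatorname{Im}v|\le c_2$, where it satisfies
$|\Theta(v)|\le C|v|^2e^{2|v|^2}$. Moving the line of integration to $\mathbb R+iy$,
we find that
\[
|\theta(x)|\le C\rho^2(1+y^2)\,e^{-xy+y^2/2}\qquad(\rho|y|\le c_2).
\]
Let $L=\sqrt{2\log(1/\eps)}$. By (\ref{rho}), $\rho L\le\sqrt{2c_0}\le c_2$. Take
$y=x$ if $|x|\le L$, and $y=L\operatorname{sgn}x$ otherwise. This shows that $\theta$
is integrable and that
\[
|\theta(x)|\le Cc_0\,\varphi(x)+C\eps .
\]
Comparison of Fourier transforms gives $q-\varphi=\theta-K\theta$. As the kernel of $K$
is even,
\[
\Bigl|\int f\,(q-\varphi)\Bigr|=\Bigl|\int h\,\theta\Bigr|
\le Cc_0\,\eta+C\eps\|h\|_1 .
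\]
If $c_0$ is small enough, this implies (\ref{ID}). Theorem \ref{T3} is proved.
\hfill$\square$

\end{document}
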